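# Target-Based Mirror Descent: Moving Magnets Converge to Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play algorithms are often stabilized by regularizing each policy toward a lagged copy of itself, called a magnet. In practice the magnet is a moving average or a periodic snapshot. Existing convergence guarantees under entropic regularization instead freeze the magnet, or move it only after the regularized game has been solved. We close this gap by treating the magnet as a target variable, in the sense of target-based temporal-difference learning, and study the resulting *averaging* and *periodic* forms of magnetic mirror descent.

With all parameters held constant, the last iterate of either algorithm converges to an exact Nash equilibrium in every Lipschitz monotone game on a product of simplices. The convergence is linear in every two-player zero-sum matrix game, with no uniqueness assumption. The lag we require of the magnet is optimal up to a constant factor. Under noisy or bandit feedback, the averaging algorithm converges almost surely on a single time scale, for every ratio of the two step-sizes.

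## 1 Introduction

Regularization toward a reference policy is a standard tool for learning in games. It underlies expert-level play in Stratego (Perolat et al., 2022) and several methods for aligning language models by self-play (Wang et al., 2025). Without it, multiplicative weights spirals away from equilibrium even in matching pennies (Bailey and Piliouras, 2018).

The basic algorithm of this kind is magnetic mirror descent (MMD; Sokota et al., 2023):

$$x_{k+1}=\arg\min_x\ \big\{\eta\langle F(x_k),x\rangle+\eta\alpha D(x,\rho_k)+D(x,x_k)\big\}.\tag{1}$$

Here $x_k$ is the strategy profile, $F$ lists the losses of all actions, $D$ is the Kullback–Leibler divergence, and $\rho_k$ is the magnet. With a fixed magnet, MMD converges to a regularized equilibrium, which is in general exploitable. Two ways of moving the magnet are used to remove this bias:

1. *Averaging*: the magnet's logits are an exponential moving average of the policy's logits (Sokota et al., 2023; Maidment et al., 2026).
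2. *Periodic replacement*: the magnet is reset to the policy every $K$ steps (Perolat et al., 2022; Wang et al., 2025).

Whether these iterations converge has remained open. Sokota et al. support the averaging rule by experiments, and Holeček and Lisý (2026) report knowing no convergence result for MMD with a switching magnet.

Our approach comes from Lee and He (2019), who split temporal-difference learning into an online variable and a target variable. In their analysis of averaging, the target acts as a filter that cannot amplify the online error, so the pair is stable at every target speed. We use a nonlinear form of this principle. The divergence from an equilibrium is convex in the logits, so averaging or copying logits cannot amplify it. Games offer no discount factor and hence no contraction, but we show that the lag of the target supplies the missing dissipation.

For an $L$-Lipschitz monotone game, we prove that averaging converges when $\eta\lesssim\alpha/L^2$ and the averaging rate is at most of order $\min\{1,\sqrt{\eta\alpha}\}$. Under a similar step-size condition, periodic replacement converges for every fixed $K\gtrsim1/\sqrt{\eta\alpha}$. Both lag conditions are necessary up to constants. This lag is far shorter than the $1/(\eta\alpha)$ steps in which fixed-magnet MMD is guaranteed to reduce its error by a constant factor. The regularized games therefore need not be solved, even approximately.

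**Related work.** Perolat et al. (2021) and Wang et al. (2025) prove convergence when each new magnet is the exact regularized equilibrium. Abe et al. (2024) obtain rates for a squared Euclidean perturbation, with a period that grows with the horizon. Savcı (2026) proves a local result for a running-average reference.

Averaged copies also appear in Euclidean saddle flows (You and Mallada, 2021), and in discrete time for unconstrained bilinear or strongly monotone problems (Zheng et al., 2024). The closest global result is that of Gao and Pavel (2024). They add a Euclidean attraction to mirror descent and obtain convergence to interior equilibria, in continuous time or with vanishing steps. The continuous-time limit of our averaging rule is an anticipatory replicator dynamic (Arslan and Shamma, 2006); see Abdelraouf et al. (2026) for local stabilization by such dynamics. Our results concern (1) itself, with constant steps and with equilibria allowed on the boundary.

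Optimistic multiplicative weights is a different route to last-iterate convergence. Its boundary behavior was treated by Hsieh et al. (2021) for matrix games and, as we recall, by Orabona (2026) for convex–concave problems. Wei et al. (2021) prove a linear rate for it when the equilibrium is unique. Our proofs borrow three devices: prediction errors from optimistic learning (Rakhlin and Sridharan, 2013), the positivity behind the multipliers of Zames and Falb (1968), and a cross term of the kind used in hypocoercivity (Villani, 2009).

## 2 Preliminaries

**Notation.** Player $i\in\{1,\dots,N\}$ has a finite action set $\mathcal A_i$, and $\mathcal X=\prod_i\Delta(\mathcal A_i)$. Vectors have one block $u^i$ per player, and $j$ indexes actions. We write

$$\|x\|^2=\sum_i\|x^i\|_1^2,\qquad \|u\|_*^2=\sum_i\Big(\frac{\max u^i-\min u^i}{2}\Big)^2,\qquad |u|_x^2=\sum_i\operatorname{Var}_{j\sim x^i}(u_j).$$

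Then $\langle u,x-y\rangle\le\|u\|_*\|x-y\|$ for $x,y\in\mathcal X$, and $|u|_x\le\|u\|_*$. Let $D(x,y)=\sum_i\mathrm{KL}(x^i\|y^i)$, so that $D(x,y)\ge\frac12\|x-y\|^2$ by Pinsker's inequality. Let $\Psi(\theta)=\sum_i\log\sum_{j\in\mathcal A_i}e^{\theta_j}$, whose gradient $\sigma=\nabla\Psi$ is the blockwise softmax. Finally, $H=\sum_i\log|\mathcal A_i|$.

### 2.1 Monotone Games

A game is given by a continuous loss field $F$ on $\mathcal X$.

**Assumption 1.** For all $x,y\in\mathcal X$,

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|_*\le L\|x-y\|,\qquad \|F(x)\|_*\le G.$$

This assumption is in force throughout. It covers two-player zero-sum games, zero-sum polymatrix games and smooth convex–concave problems.

A *Nash equilibrium* is a point $x^*$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. One exists because $F$ is continuous and $\mathcal X$ is compact and convex. By monotonicity, $\langle F(x),x-x^*\rangle\ge0$ for all $x$. We measure error by $\operatorname{Gap}(x)=\max_y\langle F(y),x-y\rangle$, which is the duality gap in a zero-sum matrix game.

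### 2.2 Magnetic Mirror Descent

Write $x_k=\sigma(\theta_k)$ and $\rho_k=\sigma(\theta_k')$. We call $\theta_k$ the *online variable* and $\theta_k'$ the *target variable*. With $a=\eta\alpha$ and $F_k=F(x_k)$, the update (1) is

$$(1+a)\theta_{k+1}=\theta_k+a\theta_k'-\eta F_k.\tag{2}$$

Each player needs only its own block of $F_k$.

**Remark.** Neither extreme choice of target finds a Nash equilibrium in general. A constant target leads to a regularized equilibrium, while $\theta_k'=\theta_k$ gives multiplicative weights.

## 3 Averaging MMD (A-MMD)

We begin with the moving magnet of Sokota et al. (2023).

> **Algorithm 1: A-MMD**
>
> Choose any $\theta_0,\theta_0'$. For $k=0,1,\dots$:
>
> 1. Observe $F_k=F(\sigma(\theta_k))$.
> 2. Set $\theta_{k+1}=(\theta_k+a\theta_k'-\eta F_k)/(1+a)$.
> 3. Set $\theta_{k+1}'=(1-\tau)\theta_k'+\tau\theta_{k+1}$.

For $\tau=\delta\eta$ and small $\eta$, the algorithm follows the ODE

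$$\dot\theta=-F(x)-\alpha(\theta-\theta'),\qquad\dot\theta'=\delta(\theta-\theta').$$

Along this ODE,

$$\frac{d}{dt}\Big[D(x^*,x)+\frac\alpha\delta D(x^*,\rho)\Big]=-\langle F(x),x-x^*\rangle-\alpha\langle\theta-\theta',x-\rho\rangle\le0$$

for every $\delta>0$. Two obstacles separate this calculation from a convergence theorem. A constant step injects energy at every iteration. Also, the boundary of $\mathcal X$ contains rest points that are not equilibria.

**Theorem 1.** Let $\alpha>0$ and suppose that

$$0<\eta\le\frac{\alpha}{20L^2},\qquad 0<\tau\le\min\Big\{\frac16,\frac{\sqrt{\eta\alpha}}2\Big\}.\tag{3}$$

Then $x_k$ and $\rho_k$ converge to the same Nash equilibrium. If moreover $\theta_0=\theta_0'=0$, then for every $T\ge1$,

$$\operatorname{Gap}\Big(\frac1T\sum_{k<T}x_k\Big)\le\frac1T\Big[\Big(\frac1\eta+\frac\alpha\tau\Big)H+\frac{2G^2}\alpha\Big].$$

The proof is in Appendix B. Up to its constant, the condition on $\eta$ is the one Sokota et al. use for a fixed magnet. Taking $\alpha=2L$, $\eta=1/(10L)$ and $\tau=1/6$ gives the bound $(22LH+G^2/L)/T$. For matrix games, this is the order attained by mirror-prox (Nemirovski, 2004).

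## 4 Stochastic Averaging MMD

We now run Algorithm 1 with deterministic step-sizes $\eta_k$, with $a_k=\alpha\eta_k$ and $\tau_k=\delta\eta_k\le1$, and with an estimate $\hat F_k=F_k+\xi_k+\beta_k$ in place of $F_k$. The strength $\alpha$ and the ratio $\delta$ stay fixed.

**Assumption 2.** The noise $\xi_k$ has mean zero given the history before step $k$, and

$$\eta_k>0,\qquad\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2\big(1+\mathbb E\|\xi_k\|_\infty^2\big)<\infty,\qquad\sum_k\eta_k\|\beta_k\|_\infty<\infty\ \text{ a.s.}$$

**Theorem 2.** Under Assumption 2, for every $\alpha>0$ and every $\delta>0$, the sequences $x_k$ and $\rho_k$ converge almost surely to the same, possibly random, Nash equilibrium.

The proof is in Appendix C.

**Remark.** Theorem 2 covers bandit feedback in finite monotone games. Let each player mix in uniform exploration with probability $\epsilon_k$ and use the importance-weighted loss estimate. The bias is $O(\epsilon_k)$ and the second moment is $O(1/\epsilon_k)$, so $\eta_k\asymp k^{-3/4}$ and $\epsilon_k\asymp k^{-1/3}$ satisfy Assumption 2.

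## 5 Periodic MMD (P-MMD)

The second rule copies the online variable every $K$ steps.

> **Algorithm 2: P-MMD**
>
> Choose any $\theta_0$. For $k=0,1,\dots$:
>
> 1. Set $\theta_k'=\theta_{k-(k\bmod K)}$.
> 2. Observe $F_k=F(\sigma(\theta_k))$.
> 3. Set $\theta_{k+1}=(\theta_k+a\theta_k'-\eta F_k)/(1+a)$.

The usual analysis views a period as an inexact solution of a regularized game and requires the errors to vanish. We argue geometrically instead. Over a short window, the square roots of the probabilities move along a nearly straight line. Their distance from any fixed magnet is therefore, on average, much larger than one step. This distance pays for the discretization error.

**Theorem 3.** Let $\alpha>0$ and $B=\max\{L,G,\alpha\}$, and suppose that

$$0<\eta\le10^{-6}\frac{\alpha}{B^2},\qquad K\ge\frac{10}{\sqrt{\eta\alpha}}.\tag{4}$$

Then $x_k$ and $\rho_k$ converge to the same Nash equilibrium. Moreover, let $\theta_0=0$, and let $\hat x_n$ be the average of $x_0,\dots,x_{nK-1}$ with weights proportional to $(1+a)^{k\bmod K}$. Then

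$$\operatorname{Gap}(\hat x_n)\le\frac{\alpha H}{n\,(1-(1+a)^{-K})}.$$

The proof is in Appendix D, and we have not optimized its constants. The period depends neither on the desired accuracy nor on the number of actions.

## 6 Zero-Sum Games

We now take $F(x^1,x^2)=(Mx^2,-M^\top x^1)$ for a matrix $M$. Assumption 1 holds with $L=\max_{j,l}|M_{jl}|$ and $G=\sqrt2L$.

### 6.1 Linear Convergence

**Theorem 4.** In every zero-sum matrix game, both A-MMD under (3) and P-MMD under (4) satisfy $\|x_k-x^*\|\le Cq^k$ for some equilibrium $x^*$, some $C<\infty$ and some $q<1$. The limit is strictly complementary: every unused action is strictly suboptimal against it.

The proof is in Appendix E. The constants depend on the game, the parameters and the initial point. We do not claim a last-iterate rate that is uniform over games. Optimistic multiplicative weights is known to have none (Cai et al., 2024).

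**Remark.** In an extensive-form game with perfect recall, the conjugate of the unit-weight dilated entropy is the log-sum-exp over reduced pure strategies (Bai et al., 2022). Sequence-form MMD with this regularizer, with the target formed from its dual variables, is therefore (2) on the reduced normal form. Theorems 1, 3 and 4 apply to it.

### 6.2 Necessity of the Lag

Matching pennies with stake $L$ has $M=L\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. We call its unique equilibrium *unstable* if the linearized update has an eigenvalue of modulus greater than one. For P-MMD, the update is taken over one period.

**Proposition 1.**

(a) Let $\eta\alpha\le1$ and $0<\tau\le1$. The equilibrium is unstable for A-MMD unless $\eta<4\alpha/L^2$ and $\tau<\min\{2/3,\sqrt{2\eta\alpha}\}$.

(b) If $K<1/\sqrt{2\eta\alpha}$, the equilibrium is unstable for P-MMD at all sufficiently small stakes.

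The proof is in Appendix F. Thus, for $\eta\alpha\le1$, both conditions in (3) and the condition on $K$ in (4) are sharp up to absolute constants.

## 7 Conclusion

Viewing the magnet as a target variable shows that MMD reaches exact Nash equilibria without annealing and without solving its regularized subproblems. A lag of order $1/\sqrt{\eta\alpha}$ is sufficient, and a lag of smaller order is not.

Questions left open include (1) explicit last-iterate bounds in terms of condition numbers of the game; (2) last-iterate rates under noise; and (3) behavioral-form updates and function approximation, which our results do not cover.

# Appendix

## A Technical Lemmas

Since $D(y,\sigma(\theta))=\langle y,\log y\rangle-\langle y,\theta\rangle+\Psi(\theta)$, any $x=\sigma(\theta)$, $\tilde x=\sigma(\tilde\theta)$ and $y\in\mathcal X$ satisfy the three-point identity

$$\langle\tilde\theta-\theta,x-y\rangle=D(y,\tilde x)-D(y,x)-D(x,\tilde x).\tag{5}$$

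Let $\Gamma(x)=\nabla^2\Psi(\theta)$. This is the blockwise covariance matrix, so $\langle u,\Gamma(x)u\rangle=|u|_x^2$ and $\|\Gamma(x)u\|\le|u|_x$. In particular, $\|\tilde x-x\|\le\|\tilde\theta-\theta\|_*$.

**Lemma 1.** Suppose that $\theta$ and $\theta+u$ are within $\|\cdot\|_*$-distance $r/2$ of $\hat\theta$. Let $x,\tilde x,\hat x$ be the softmax of $\theta,\theta+u,\hat\theta$, and write $|\cdot|=|\cdot|_{\hat x}$. Then for all $j$ and $h$:

(a) $e^{-r}\le x_j/\hat x_j\le e^r$ and $e^{-r}|h|^2\le|h|_x^2\le e^r|h|^2$.

(b) $D(x,\tilde x)$ and $D(\tilde x,x)$ lie between $\frac12e^{-r}|u|^2$ and $\frac12e^r|u|^2$.

(c) $\|\tilde x-x\|\le e^{r/2}|u|$ and $|\langle h,\tilde x-x\rangle|\le e^r|h||u|$.

*Proof.* Each block of $\theta-\hat\theta$ has range at most $r$, which bounds the ratios. A variance is the least second moment about a constant, so (a) follows. It also holds at every $x(s)=\sigma(\theta+su)$ with $s\in[0,1]$. For (b) and (c), use $D(x,\tilde x)=\int_0^1(1-s)|u|_{x(s)}^2ds$, its counterpart with the endpoints exchanged, and $\tilde x-x=\int_0^1\Gamma(x(s))u\,ds$. ∎

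Define the lag, the increment and the residual by

$$v_k=\theta_k-\theta_k',\qquad\Delta_k=\theta_{k+1}-\theta_k,\qquad S_k=|v_k|_{x_k}^2+|F_k|_{x_k}^2.$$

Group the iterations into *rounds* $I_n=\{nK,\dots,nK+K-1\}$, with $K=1$ for the averaging algorithms. For a constant $\kappa\ge0$, set

$$V_n(y)=D(y,x_{nK})+\kappa D(y,\rho_{nK}).$$

Finally, let $g_j(x)=F(x)_j-\langle F(x)^i,x^i\rangle$ for $j\in\mathcal A_i$. Then $\langle F(y),x-y\rangle=\langle g(y),x\rangle$ and $|F(x)|_x^2=\sum_jx_jg_j(x)^2$.

The next lemma deals with the boundary of $\mathcal X$.

**Lemma 2.** Suppose that $\sup_k\|v_k\|_*<\infty$, and that there are weights $w_k>0$ with $\sum_kw_k=\infty$ such that:

(i) for every $y\in\mathcal X$ there is a convergent series $\sum_n\varepsilon_n(y)$ with
$$V_{n+1}(y)\le V_n(y)-\sum_{k\in I_n}w_k\langle F_k,x_k-y\rangle+\varepsilon_n(y);$$

(ii) $\sum_kw_kS_k<\infty$;

(iii) $\liminf_nS_{nK}=0$ and $\max_{k\in I_n}\|x_k-x_{nK}\|\to0$.

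Then $x_k\to x^*$ and $V_n(x^*)\to0$ for some equilibrium $x^*$. When $K=1$, (iii) follows from (ii).

*Proof.* Choose a subsequence along which $S_{nK}\to0$ and $x_{nK}\to y$. By Lemma 1, $\rho_{nK}\to y$ along it as well, and hence $V_n(y)\to0$ along it.

Choose $r>0$ so that $g_j(x)^2\ge g_j(y)^2/2$ for all $j$ whenever $\|x-y\|\le2r$. For such $x$, monotonicity gives

$$-\langle F(x),x-y\rangle\le-\langle g(y),x\rangle\le\sum_{j:\,g_j(y)<0}\frac{2x_jg_j(x)^2}{|g_j(y)|}\le C|F(x)|_x^2.\tag{6}$$

Fix $0<\epsilon<r^2/4$. Take $n_0$ in the subsequence so large that $V_{n_0}(y)<\epsilon$, that the displacements in (iii) are below $r$ from round $n_0$ on, and that

$$C\sum_{k\ge n_0K}w_kS_k+\sup_{n\ge n_0}\Big|\sum_{l=n_0}^n\varepsilon_l(y)\Big|<\epsilon.$$

If $V_n(y)<2\epsilon$, then $\|x_{nK}-y\|<r$, so (6) applies throughout round $n$. By (i) and induction, $V_n(y)<2\epsilon$ for all $n\ge n_0$. Thus $V_n(y)\to0$ and $x_k\to y$.

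For any $z\in\mathcal X$, (i) bounds the sums $\sum_{k<nK}w_k\langle F_k,x_k-z\rangle$ from above. Since $\langle F_k,x_k-z\rangle\to\langle F(y),y-z\rangle$ and $\sum_kw_k=\infty$, this limit is nonpositive. Hence $y$ is an equilibrium. ∎

We next record what the two deterministic algorithms have in common. By (2),

$$(1+a)\Delta_k=-\eta F_k-av_k,\qquad(1+a)(\theta_{k+1}-\theta_k')=v_k-\eta F_k.\tag{7}$$

In both algorithms, $v_{k+1}$ equals $\theta_{k+1}-\theta_k'$ times a number in $[0,1]$. By induction, $\|v_k\|_*\le\max\{\|v_0\|_*,G/\alpha\}$, and so $\|\Delta_k\|_*$ is bounded too. Lemma 1 and (7) give

$$S_k\asymp D(x_k,\rho_k)+D(x_{k+1},\rho_k)\asymp D(x_k,\rho_k)+D(x_k,x_{k+1}).\tag{8}$$

For each algorithm we will prove two properties. Their implied constants, like those in (8), depend only on the parameters, on $L$ and $G$, and on an upper bound for $\|v_0\|_*$.

**(E1)** There are $w_k\asymp1$ and $\varepsilon_n$ with $|\varepsilon_n|=O(\sum_{k\in I_n}S_k)$ such that, for all $y\in\mathcal X$,
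$$V_{n+1}(y)=V_n(y)-\sum_{k\in I_n}w_k\langle F_k,x_k-y\rangle+\varepsilon_n.$$

**(E2)** For every equilibrium $y$, $\ \sum_kS_k=O\big(V_0(y)+\|v_0\|_*^2+\|F_0\|_*^2\big)$.

Together with (8), these imply all the hypotheses of Lemma 2.

## B Proof of Theorem 1

**Step 1: an energy identity.** Take $K=1$ and $\kappa=a/\tau$. Let

$$J_k=(1-\tau)\Psi(\theta_k')+\tau\Psi(\theta_{k+1})-\Psi(\theta_{k+1}')\ge0,\qquad Q_k=D(x_{k+1},\rho_k)+J_k/\tau.$$

For every $y$, the target update gives

$$D(y,\rho_{k+1})=(1-\tau)D(y,\rho_k)+\tau D(y,x_{k+1})-J_k.\tag{9}$$

Write (2) as $\eta F_k=(\theta_k-\theta_{k+1})+a(\theta_k'-\theta_{k+1})$ and pair it with $x_{k+1}-y$. By (5) and (9),

$$\begin{aligned}V_{k+1}(y)&=V_k(y)-\eta\langle F_k,x_k-y\rangle+\varepsilon_k,\\ \varepsilon_k&=\eta\langle F_k,x_k-x_{k+1}\rangle-D(x_{k+1},x_k)-aQ_k.\end{aligned}\tag{10}$$

Setting $y=x_{k+1}$ in (9) yields

$$D(x_{k+1},\rho_k)=D(x_{k+1},\rho_{k+1})+\tau Q_k.\tag{11}$$

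In particular $Q_k=O(S_k)$ by (8). Lemma 1 and (7) bound the other two terms of $\varepsilon_k$ by $O(S_k)$. This proves (E1).

**Step 2: the lag predicts the loss.** Put

$$\lambda=\frac{1-\tau}{1+a},\qquad b=\frac{1-\lambda}\lambda=\frac{a+\tau}{1-\tau},\qquad m_k=-\frac b\eta v_k,\qquad e_k=F_k-m_k.$$

By (7), $v_{k+1}=\lambda(v_k-\eta F_k)$, and therefore $m_{k+1}=\lambda m_k+(1-\lambda)F_k$. By (5),

$$\langle v_k,x_{k+1}-x_k\rangle=D(x_{k+1},\rho_k)-D(x_{k+1},x_k)-D(x_k,\rho_k).$$

Substituting $\eta F_k=\eta e_k-bv_k$ into (10) and using (11) gives

$$\begin{aligned}\varepsilon_k={}&\eta\langle e_k,x_k-x_{k+1}\rangle-\lambda^{-1}D(x_{k+1},x_k)\\&+b\big[D(x_{k+1},\rho_{k+1})-D(x_k,\rho_k)\big]-(a-b\tau)Q_k.\end{aligned}$$

By Pinsker's and Young's inequalities, the first line is at most $\frac12\lambda\eta^2\|e_k\|_*^2$. Condition (3) gives $2\tau^2\le a(1-3\tau)$, which is equivalent to $b\tau\le a/2$. Hence

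$$\sum_{k<T}\varepsilon_k\le\frac{\lambda\eta^2}2\sum_{k<T}\|e_k\|_*^2+bD(x_T,\rho_T)-\frac a2\sum_{k<T}Q_k.\tag{12}$$

**Step 3: the prediction error.** For the analysis only, define

$$\bar x_0=\rho_0,\quad\bar x_{k+1}=(1-\tau)\bar x_k+\tau x_{k+1},\qquad R_0=0,\quad R_{k+1}=(1-\tau)R_k+J_k.$$

We claim that $\frac12\|y-\bar x_k\|^2\le D(y,\rho_k)+R_k$ for all $y$. For $k=0$ this is Pinsker's inequality. For the inductive step, convexity and (9) give

$$\tfrac12\|y-\bar x_{k+1}\|^2\le(1-\tau)\big(D(y,\rho_k)+R_k\big)+\tau D(y,x_{k+1})=D(y,\rho_{k+1})+R_{k+1}.$$

Let $d_k=\|x_{k+1}-\bar x_k\|$. Since $\tau\sum_{k<T}R_k\le\sum_{k<T}J_k$, the claim with $y=x_{k+1}$ gives

$$\sum_{k<T}d_k^2\le2\sum_{k<T}Q_k.\tag{13}$$

Now let $f_k=F(\bar x_k)-m_{k+1}$. Then

$$f_{k+1}=\lambda f_k+\lambda\big[F(\bar x_{k+1})-F(\bar x_k)\big]+(1-\lambda)\big[F(\bar x_{k+1})-F(x_{k+1})\big].$$

As $\tau\le1-\lambda$, we get $\|f_{k+1}\|_*\le\lambda\|f_k\|_*+(1-\lambda)2Ld_k$. Squaring by convexity and summing,

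$$\sum_{k<T}\|f_k\|_*^2\le\frac{\|f_0\|_*^2}{1-\lambda}+4L^2\sum_{k<T}d_k^2.$$

Also $e_{k+1}=F(x_{k+1})-F(\bar x_k)+f_k$, so $\|e_{k+1}\|_*^2\le3L^2d_k^2+\frac32\|f_k\|_*^2$. With (13),

$$\sum_{k<T}\|e_k\|_*^2\le E_0+18L^2\sum_{k<T}Q_k,\qquad E_0=\|e_0\|_*^2+\frac{3\|f_0\|_*^2}{2(1-\lambda)}.$$

By (3), $9\eta^2L^2\le9a/20$. Combining this with (10) and (12), we obtain for every $y$

$$\eta\sum_{k<T}\langle F_k,x_k-y\rangle+\frac a{20}\sum_{k<T}Q_k\le V_0(y)+\frac{\lambda\eta^2}2E_0+bD(x_T,\rho_T).\tag{14}$$

**Step 4: conclusion.** Let $y$ be an equilibrium, so that the first sum in (14) is nonnegative. The term $D(x_T,\rho_T)\le\langle v_T,x_T-\rho_T\rangle\le\|v_T\|_*^2$ is bounded, so $\sum_kQ_k<\infty$. By (11), $D(x_T,\rho_T)\le Q_{T-1}\to0$. Letting $T\to\infty$ in (14) gives $\sum_kQ_k=O(V_0(y)+E_0)$.

Both $E_0$ and $S_0$ are $O(\|v_0\|_*^2+\|F_0\|_*^2)$, and $S_k=O(Q_{k-1}+Q_k)$ for $k\ge1$ by (8). This proves (E2). Lemma 2 now gives convergence of $x_k$, and of $\rho_k$ because $\kappa>0$.

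Suppose finally that $\theta_0=\theta_0'=0$. Then $V_0(y)\le(1+a/\tau)H$, $e_0=F_0$, $f_0=\lambda F_0$ and $\|m_T\|_*\le G$. The last two terms of (14) are at most $\frac34\eta^2G^2/b$ and $\eta^2G^2/b$. Use $b\ge a$ and $\langle F(y),x_k-y\rangle\le\langle F_k,x_k-y\rangle$, and divide by $\eta T$. ∎

## C Proof of Theorem 2

Let $\zeta_k=\xi_k+\beta_k$ and $q_k=\eta_k^2(1+\|\hat F_k\|_*^2)$. By Assumption 2 and the convergence of $L^2$-bounded martingales, the series

$$\sum_kq_k,\qquad\sum_k\eta_k\zeta_k,\qquad\sum_k\eta_k\langle\zeta_k,x_k\rangle,\qquad\sum_k\eta_k\langle\zeta_k,\Gamma(x_k)F(\rho_k)\rangle$$

converge almost surely. Fix a sample path on which they do. Constants below may depend on this path.

**Step 1: the lag is bounded.** With $\lambda_k=(1-\tau_k)/(1+a_k)$, we have $v_{k+1}=\lambda_k(v_k-\eta_k\hat F_k)$. Let $Z_k=\sum_{l\ge k}\eta_l\zeta_l$, which is bounded. Then

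$$v_{k+1}-Z_{k+1}=\lambda_k(v_k-Z_k)-\lambda_k\eta_kF_k-(1-\lambda_k)Z_{k+1}.$$

Since $\lambda_k\eta_k\le(1-\lambda_k)/\alpha$, the right side is a convex combination of $v_k-Z_k$ and a vector that is uniformly bounded in $\|\cdot\|_*$. Hence $\|v_k\|_*$ is bounded, and $\|\Delta_k\|_*^2=O(q_k)$.

**Step 2: dissipation of the lag.** The ratio $\kappa=a_k/\tau_k=\alpha/\delta$ is constant, so (10) holds with $\eta_k$, $a_k$, $\tau_k$ and $\hat F_k$. By Pinsker's and Young's inequalities,

$$V_{k+1}(y)\le V_k(y)-\eta_k\langle F_k+\zeta_k,x_k-y\rangle+\tfrac12q_k-\alpha\eta_kD(x_{k+1},\rho_k).$$

This gives hypothesis (i) of Lemma 2, with $w_k=\eta_k$, for all $y$ simultaneously. Taking $y$ to be an equilibrium shows that $\sum_k\eta_kD(x_{k+1},\rho_k)<\infty$. Put $\nu_k=|v_k|_{x_k}$. By Lemma 1, $\nu_k^2=O(D(x_{k+1},\rho_k)+q_k)$, so $\sum_k\eta_k\nu_k^2<\infty$.

**Step 3: dissipation of the loss.** Put $\phi_k=|F(\rho_k)|_{x_k}$ and consider the bounded sequence $W_k=\langle F(\rho_k),x_k-\rho_k\rangle$. Lemma 1 gives $\|x_k-\rho_k\|=O(\nu_k)$. Taylor's formula gives

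$$x_{k+1}-x_k=-\eta_k\Gamma(x_k)(\hat F_k+\alpha v_k)+O(q_k),\qquad\rho_{k+1}-\rho_k=\delta\eta_k\Gamma(\rho_k)v_k+O(q_k).$$

The difference $W_{k+1}-W_k$ is the sum of three terms:

$$\begin{aligned}\langle F(\rho_{k+1})-F(\rho_k),x_{k+1}-\rho_{k+1}\rangle&=O(\eta_k\nu_k^2+q_k),\\ \langle F(\rho_k),x_{k+1}-x_k\rangle&=-\eta_k\phi_k^2-\eta_k\langle\zeta_k,\Gamma(x_k)F(\rho_k)\rangle+O(\eta_k\phi_k\nu_k+q_k),\\ -\langle F(\rho_k),\rho_{k+1}-\rho_k\rangle&=O(\eta_k\phi_k\nu_k+q_k).\end{aligned}$$

The second line uses $|F_k-F(\rho_k)|_{x_k}=O(\nu_k)$, and the third uses Lemma 1(a). By Young's inequality,

$$\tfrac12\eta_k\phi_k^2\le W_k-W_{k+1}-\eta_k\langle\zeta_k,\Gamma(x_k)F(\rho_k)\rangle+O(\eta_k\nu_k^2+q_k).$$

Summing gives $\sum_k\eta_k\phi_k^2<\infty$. Since $S_k=O(\phi_k^2+\nu_k^2)$, hypothesis (ii) holds, and Lemma 2 completes the proof. ∎

## D Proof of Theorem 3

**Step 1: an energy identity.** Take $\kappa=0$. Index one period by $t=0,\dots,K$, with magnet $\rho=x_0$. Pair the first equation of (7) with $x_t-y$ and use (5):

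$$(1+a)D(y,x_{t+1})=D(y,x_t)+aD(y,\rho)-\eta\langle F_t,x_t-y\rangle+(1+a)D(x_t,x_{t+1})-aD(x_t,\rho).$$

This is a linear recursion for $D(y,x_t)-D(y,\rho)$, starting at zero. With $\omega_t=(1+a)^{t-K}$, its solution is

$$D(y,x_K)=D(y,x_0)-\eta\sum_{t<K}\omega_t\langle F_t,x_t-y\rangle+\sum_{t<K}\omega_t\big[(1+a)D(x_t,x_{t+1})-aD(x_t,\rho)\big].\tag{15}$$

By (8), this is (E1).

**Step 2: a window inequality.** Let $\epsilon=\eta B$. We claim that every window $\mathcal W=\{s,\dots,s+p-1\}\subseteq\{0,\dots,K-1\}$ with $p\epsilon\le1/40$ satisfies

$$\sum_{t\in\mathcal W}D(x_t,\rho)\ge\frac{p^2-1}{42}\sum_{t\in\mathcal W}D(x_t,x_{t+1}).\tag{16}$$

Since $\|v_t\|_*\le G/\alpha$, (7) gives $\|\Delta_t\|_*\le2\epsilon$. Lemma 1 therefore applies to $\theta_s,\dots,\theta_{s+p}$ with $\hat\theta=\theta_s$ and $r=0.1$. Write $|\cdot|=|\cdot|_{x_s}$.

The target is constant within the period, so $(1+a)\Delta_{t+1}=\Delta_t-\eta(F_{t+1}-F_t)$. For $t,t+1\in\mathcal W$ this gives

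$$|\Delta_{t+1}-\Delta_t|\le a|\Delta_t|+\eta Le^{0.05}|\Delta_t|\le3\epsilon|\Delta_t|.$$

Hence $|\Delta_t-\Delta_s|\le(e^{3p\epsilon}-1)|\Delta_s|\le0.08|\Delta_s|$ on $\mathcal W$. For $t,u\in\mathcal W$ it follows that

$$D(x_t,x_{t+1})\le0.65|\Delta_s|^2,\qquad|\theta_t-\theta_u|\ge0.92\,|t-u|\,|\Delta_s|.$$

For positive numbers $c,c'$ we have $(\sqrt c-\sqrt{c'})^2\ge\frac14\min\{c,c'\}(\log c-\log c')^2$. A second moment dominates a variance, so

$$\|\sqrt{x_t}-\sqrt{x_u}\|_2^2\ge\tfrac14e^{-0.1}|\theta_t-\theta_u|^2\ge0.19(t-u)^2|\Delta_s|^2.$$

Finally, $D(x,\rho)\ge\|\sqrt x-\sqrt\rho\|_2^2$, and a sum of squared Euclidean distances is smallest at the centroid. Therefore

$$\sum_{t\in\mathcal W}D(x_t,\rho)\ge\frac1{2p}\sum_{t,u\in\mathcal W}\|\sqrt{x_t}-\sqrt{x_u}\|_2^2\ge0.19\,\frac{p(p^2-1)}{12}|\Delta_s|^2.$$

As $12\cdot0.65/0.19<42$, this proves (16).

**Step 3: conclusion.** By (4), $a\le10^{-6}$ and $\epsilon\le10^{-3}\sqrt a$. Let $p_0=\lceil10/\sqrt a\rceil\le K$, and partition the period into windows with lengths $p\in[p_0,2p_0-1]$. Then $p\le21/\sqrt a$, so $p\epsilon\le1/40$. Moreover, $p^2-1\ge99/a$ and $(1+a)^p\le1.03$.

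The weights $\omega_t$ vary by a factor of at most $(1+a)^{p-1}$ on a window. Since $1.03\cdot42/99<1/2$, summing (16) over the windows yields

$$(1+a)\sum_{t<K}\omega_tD(x_t,x_{t+1})\le\frac a2\sum_{t<K}\omega_tD(x_t,\rho).\tag{17}$$

Insert (17) in (15) and sum over $n$ periods. With $w_k=\eta\,\omega_{k\bmod K}$,

$$\sum_{k<nK}w_k\Big[\langle F_k,x_k-y\rangle+\frac\alpha2D(x_k,\rho_k)\Big]\le D(y,x_0).\tag{18}$$

For an equilibrium $y$, (18), (17) and (8) give (E2). Lemma 2 gives convergence of $x_k$, and hence of $\rho_k$. The gap bound follows from (18) and monotonicity, because the weights of one period sum to $(1-(1+a)^{-K})/\alpha$. ∎

## E Proof of Theorem 4

We treat both algorithms together. Let $x^*$ be the limit of $x_k$. In a zero-sum matrix game,

$$\langle F(x),x-y\rangle=\langle g(y),x\rangle\qquad\text{for all }x,y\in\mathcal X.\tag{19}$$

By strict complementarity (Goldman and Tucker, 1956), there is an equilibrium $x^\circ$, with support $\Sigma$, such that $g_j(x^\circ)=0$ on $\Sigma$ and $g_j(x^\circ)>0$ off $\Sigma$. Let $\mu_n=\sum_{j\notin\Sigma}x_{nK,j}$.

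Properties (E1) and (E2) with $y=x^\circ$, together with (19), show that $\sum_n\mu_n<\infty$ and that $V_n(x^\circ)$ is bounded. Hence $x^*$ has support exactly $\Sigma$. Since the increments $\Delta_k$ are bounded, each probability changes by at most a constant factor per step.

**Step 1: contraction on the face.** Consider the game restricted to the actions in $\Sigma$. It satisfies Assumption 1 with the same $L$ and $G$. Let $\mathcal R$ be the smooth map that performs one round in this game on the state $z=(x,\rho)$, where $\rho=x$ for P-MMD.

Let $\mathcal E$ be the set of states $(y,y)$ such that $y$ has support $\Sigma$ and $F(y)$ is constant on each $\Sigma\cap\mathcal A_i$. Every such $y$ is an equilibrium of the restricted game, and every step of the restricted algorithm fixes $(y,y)$. Near $z^*=(x^*,x^*)$, the set $\mathcal E$ is the solution set of a system of affine equations. Writing $r(z)=\operatorname{dist}(z,\mathcal E)$, we therefore have, in the restricted game and near $z^*$,

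$$r(z)^2\asymp S\asymp\|v\|_*^2+\|F(x)\|_*^2,\qquad V(y)\asymp\|z-(y,y)\|_2^2.$$

Apply (E1) and (E2) to the restricted game started at $z$, with $(y,y)$ the point of $\mathcal E$ nearest to $z$. They give $\sup_nV_n(y)+\sum_kS_k\le Cr(z)^2$. An orbit that starts close enough to $z^*$ thus stays close to it, and satisfies

$$\sum_{n\ge0}r(\mathcal R^nz)^2\le C_1r(z)^2.$$

Restarting this bound at $\mathcal R^nz$ gives $r(\mathcal R^pz)^2\le C_1r(\mathcal R^nz)^2$ for $n\le p$. Summing over $n$ gives $(p+1)\,r(\mathcal R^pz)^2\le C_1^2r(z)^2$. We can therefore fix $p$ such that $r(\mathcal R^pz)\le r(z)/2$ near $z^*$.

Return to the full game. Let $z_n$ be the state at the start of round $n$ with the logits outside $\Sigma$ deleted, and let $r_n=r(z_n)$. Over a bounded number of rounds, the remaining logits follow the restricted recursion with an error of $O(\mu_n)$ in the losses. Since $z_n\to z^*$, for large $n$ we have

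$$r_{n+p}\le\tfrac12r_n+C\mu_n,\qquad\max_{nK\le k\le(n+1)K}\|x_k-x_{nK}\|\le C(r_n+\mu_n).\tag{20}$$

Likewise, the restricted state stays within $O(r_n+\mu_n)$ of $\mathcal E$ throughout round $n$.

**Step 2: the unused actions.** Choose one reference action in $\Sigma$ for each player. For a vector $u$, let $[u]_j$ be $u_j$ minus the reference coordinate of the same player. Then $[F_k]_j\to g_j(x^*)\ge0$. For $j\notin\Sigma$, this implies

$$\log\frac{x_{(n+1)K,j}}{x_{nK,j}}\longrightarrow-c\,g_j(x^*)\tag{21}$$

for a constant $c>0$. Indeed, for A-MMD we have $[v_k]_j\to-\eta g_j(x^*)/b$, and (7) gives $c=\eta\tau/(a+\tau)$. For P-MMD, unrolling (2) gives $c=\eta\sum_{t=1}^K(1+a)^{-t}$.

Let $\mathcal J=\{j\notin\Sigma:g_j(x^*)=0\}$. If $\mathcal J$ is empty, then $x^*$ is strictly complementary and $\mu_n$ decays geometrically by (21). By (20), so do $r_n$ and $\|x_k-x^*\|$. It remains to show that $\mathcal J$ is empty.

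**Step 3: no degenerate limit.** Suppose that $\mathcal J\ne\emptyset$. By (21), $\mu_{n+1}/\mu_n\to1$. The probabilities outside $\Sigma\cup\mathcal J$ decay geometrically, so they are $o(\mu_n^2)$. Dividing the first inequality of (20) by $\mu_{n+p}$ shows that $r_n=O(\mu_n)$.

Write $V_n=V_n(x^*)$. Then $V_n\to0$, and $V_n\ge D(x^*,x_{nK})\ge\mu_n>0$.

Let $s_{k,j}=[F_k]_j^2+[v_k]_j^2$, so that $S_k\le\sum_jx_{k,j}s_{k,j}$. For $k\in I_n$, the terms with $j\in\Sigma$ are $O(\mu_n^2)$ by Step 1. The terms with $j\notin\Sigma\cup\mathcal J$ are $o(\mu_n^2)$. By (19), $\langle F_k,x_k-x^*\rangle=o(\mu_n^2)$ as well. The identity (E1) now gives

$$|V_{n+1}-V_n|\le C\mu_n\Big(\mu_n+\max_{k\in I_n,\,j\in\mathcal J}s_{k,j}\Big).\tag{22}$$

For $j\in\mathcal J$ and $k\in I_n$, Pinsker's inequality and (20) give $|[F_k]_j|\le C\|x_k-x^*\|=O(\sqrt{V_n})$. By (7),

$$|[v_{k+1}]_j|\le\frac{|[v_k]_j|+\eta|[F_k]_j|}{1+a}.\tag{23}$$

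Thus $s_{k,j}\to0$ for $j\in\mathcal J$. Since $\mu_n\le V_n$, (22) then gives $V_{n+1}/V_n\to1$. Dividing (23) by $\sqrt{V_n}$ now shows that $[v_k]_j=O(\sqrt{V_n})$, so $s_{k,j}=O(V_n)$. Returning to (22),

$$V_{n+1}\ge(1-C\mu_n)V_n\qquad\text{for all large }n.$$

Since $\sum_n\mu_n<\infty$ and $V_n>0$, the sequence $V_n$ is bounded away from zero. This contradicts $V_n\to0$. ∎

## F Proof of Proposition 1

Let $u^i$ be half the difference between player $i$'s two logits, let $u=u^1+\mathrm iu^2$, and define $u'$ in the same way for the target. The corresponding half-differences of the losses are $L\tanh u^2$ and $-L\tanh u^1$. With $h=\eta L$, the linearization of (2) at the equilibrium is

$$(1+a)u_{k+1}=(1+\mathrm ih)u_k+au_k'.$$

**(a)** Put $s=1+a$ and $c=1-\tau$. The linearized update of $(u,u')$ has trace $P=(s+c+\mathrm ih)/s$ and determinant $Q=c(1+\mathrm ih)/s$. If both eigenvalues $z_1,z_2$ lie in the closed unit disk, then

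$$|P-Q\bar P|=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|\le(|z_1|+|z_2|)(1-|Q|)\le1-|Q|^2.$$

Multiplying by $s^2$ gives

$$\big|s^2-c^2-ch^2+\mathrm ih\tau(s+c)\big|\le s^2-c^2-c^2h^2.$$

After squaring and dividing by $\tau h^2$, this becomes

$$(1-\tau)^2(2-\tau)h^2\le(2+a-\tau)\big[a(2-3\tau)-\tau^2\big].$$

It forces $\tau<2/3$ and $\tau^2<2a$. For $a\le1$ we then have $\frac{2+a-\tau}{2-\tau}\le\frac74$ and $\frac{2-3\tau}{(1-\tau)^2}\le\frac94$. Hence $h^2<4a$, that is, $\eta<4\alpha/L^2$.

**(b)** Start a period at $u_0=u_0'=1$, and let $\ell_t=\sum_{l=1}^t(1+a)^{-l}$. The recursion gives $u_t=1+\mathrm ih\sum_{l=1}^t(1+a)^{-l}u_{t-l}$. Expanding in $h$,

$$|u_K|^2=1+h^2\Big[\ell_K^2-2\sum_{l=1}^K(1+a)^{-l}\ell_{K-l}\Big]+O(h^3).$$

We have $\ell_t\le t$ and $\ell_K^2\ge K^2(1+a)^{-2K}\ge K^2(1-2Ka)$. The bracket is therefore at least $K(1-2K^2a)$, which is positive by hypothesis. Thus $|u_K|>1$ for all sufficiently small $h>0$. ∎
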